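\documentclass[amsmath,amssymb,aps,prb,10pt,twocolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Gap ratio statistics of independent stationary spectra from a single factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The spectrum of a Hamiltonian with an unresolved discrete symmetry is commonly modelled as a superposition of independent spectra. Giraud, Mac\'e, Vernier and Alet expressed the joint distribution of two consecutive spacings of such a superposition, and hence its gap ratio distribution, in terms of the spacing distributions of the components. We give a short and complete proof of their formula for any finite number of independent stationary spectra, each with an arbitrary finite level density and an arbitrary joint probability density of consecutive spacings. The average of a product of weights over all levels factorizes over the components. For a suitable weight, order zero of this identity is the Rosenzweig-Porter formula and order one is the formula to be proved. The argument needs no enumeration of level orderings, no conditioning on the presence of a level, and no theorem on Palm distributions.
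\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Spectral statistics are among the most direct probes of quantum chaos. The levels of a generic integrable system are expected to behave as a Poisson sequence~\cite{BerryTabor}, and those of a chaotic system as the eigenvalues of a random matrix~\cite{BGS}. In many-body physics the comparison is usually made through the ratio $r$ of two consecutive gaps, introduced by Oganesyan and Huse~\cite{OganesyanHuse}, because this ratio can be measured without unfolding the spectrum. Atas {\it et al.}~\cite{Atas} derived accurate surmises for its distribution in the three Gaussian ensembles.

These predictions apply to a single symmetry sector. When several sectors are left unresolved, their levels interlace and level repulsion is partly hidden. Treating the sectors as independent, Rosenzweig and Porter~\cite{RosenzweigPorter} found the distribution of one spacing, and Berry and Robnik~\cite{BerryRobnik} used the same idea for mixed phase spaces. The gap ratio requires the joint distribution of two spacings. This was obtained by Giraud, Mac\'e, Vernier and Alet~\cite{GMVA}, whose formula has since been applied to mixed-type systems~\cite{Yan} and to Hilbert space fragmentation~\cite{Zhou}.

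Reference~\cite{GMVA} contains two derivations. The first adds up the 27 ways of assigning three consecutive levels to three blocks. The second, which is the shortest known to us, holds for any number of blocks and describes the spectrum as seen from a typical level. It takes as given the law of all the blocks conditioned on the presence of that level, as well as the relation between spacings and empty intervals. Both are results of Palm theory~\cite{BaccelliBremaud}.

Here we show that the conditioning can be dropped. We look at the spectrum from a fixed energy, where independence applies directly, and read the formula off the linear term of a product of $m$ power series. The formula is that of Ref.~\cite{GMVA} and the tools are classical; our contribution is the proof, which starts from the definition of the spacing distribution and quotes no result on point processes.

Section~\ref{sec:setting} gives the definitions and states the theorem, and Sec.~\ref{sec:proof} contains the whole proof. Two short consequences are given in Sec.~\ref{sec:illustrations}. In Sec.~\ref{sec:discussion} we compare the argument with earlier ones and indicate where its ingredients come from.

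\section{The setting}
\label{sec:setting}

\subsection{Stationary spectra}
\label{sec:stationary}

By a spectrum we mean a random collection of real levels, counted with multiplicity, which is locally finite and unbounded in both directions. We number the levels from the origin,
\begin{equation}
\cdots\le\lambda_{-1}\le\lambda_0<0\le\lambda_1\le\lambda_2\le\cdots,
\end{equation}
and denote the spacings by $s_q=\lambda_q-\lambda_{q-1}$. The spectrum is \emph{stationary with density} $\rho\in(0,\infty)$ if the law of the collection is invariant under translations and there are on average $\rho$ levels per unit length. This is the precise form of the assumption of uniform density in the Rosenzweig-Porter approach.

The joint distribution $\nu$ of two consecutive spacings is the expected histogram: $\rho\,\nu(A)$ is the mean number of levels $\lambda_q\in[0,1)$ with $(s_q,s_{q+1})\in A$. If $[0,1)$ is replaced by another Borel set, this mean number is a translation-invariant measure of the set, hence proportional to its length. The definition thus reads
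\begin{multline}
\label{eq:def}
\big\langle\#\{q:\ \lambda_q\in dx,\ s_q\in ds,\ s_{q+1}\in dt\}\big\rangle\\
=\rho\,dx\,\nu(ds,dt),
\end{multline}
an equality between measures in $(x,s,t)$. Stationarity will be used in no other way.

\subsection{Compound spectrum}
\label{sec:compound}

Consider $m$ independent stationary spectra, called blocks, with densities $\mu_1,\dots,\mu_m$. We choose the unit of energy so that $\sum_i\mu_i=1$. The compound spectrum is the union of the blocks; it is stationary with density $1$.

We assume that two consecutive spacings of block $i$, measured in units of $1/\mu_i$, have a joint probability density $p_i(s,t)$. In other words, the distribution in Eq.~\eqref{eq:def} for block $i$ is $\nu_i(ds,dt)=\mu_i^2\,p_i(\mu_is,\mu_it)\,ds\,dt$. Keeping the notation of Ref.~\cite{GMVA}, we set
\begin{align}
h_i(s,t)&=\int_s^\infty da\int_t^\infty db\;p_i(a,b),\label{eq:h}\\
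g_i(s)&=\int_s^\infty da\;h_i(a,0),\label{eq:g}
\end{align}
so that $\nu_i(s>x,\,t>y)=h_i(\mu_ix,\mu_iy)$.

In applications to chaotic systems one takes for every $p_i$ the $3\times3$ surmise~\cite{Atas}
\begin{equation}
\label{eq:surmise}
p(s,t)=A_\beta\,[st(s+t)]^\beta\,e^{-B_\beta(s^2+st+t^2)},
\end{equation}
where $\beta=1,2,4$ and the constants fix the total mass and the mean spacing to $1$. This particular form plays no role in the proof.

\subsection{Statement of the result}

\begin{theorem}[Giraud, Mac\'e, Vernier and Alet~\cite{GMVA}]
Take $m\ge1$ independent stationary spectra, with densities $\mu_i>0$ summing to $1$ and with joint spacing densities $p_i$ as above. Then two consecutive spacings of the compound spectrum have the probability density
\begin{equation}
\label{eq:P}
P(x,y)=\partial_x\partial_yH(x,y),
\end{equation}
where, for $x,y\ge0$,
\begin{equation}
\label{eq:H}
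H(x,y)=\sum_{i=1}^m\mu_i\,h_i(\mu_ix,\mu_iy)\prod_{j\ne i}g_j\big(\mu_j(x+y)\big).
\end{equation}
If every $p_i$ is symmetric, the gap ratio $r=\min(x/y,y/x)$ has on $[0,1]$ the density
\begin{equation}
\label{eq:Pr}
P(r)=2\int_0^\infty dx\;x\,P(x,rx).
\end{equation}
\end{theorem}

No smoothness of the $p_i$ is assumed. Equation~\eqref{eq:P} means that $H(x,y)=\int_x^\infty da\int_y^\infty db\,P(a,b)$, and the derivative is an ordinary one when $H$ is $C^2$, as it is for Eq.~\eqref{eq:surmise}. Reference~\cite{GMVA} writes the formula with all $p_i$ equal; allowing them to differ costs nothing.

\section{Analytical results}
\label{sec:proof}

\subsection{The levels next to the origin}
\label{sec:origin}

The inequalities $0\le\lambda_q<s_q$ say that $\lambda_{q-1}<0\le\lambda_q$, so they hold for $q=1$ and for no other $q$. In the region $0\le x<s$, the mean number in Eq.~\eqref{eq:def} is therefore a probability. For any stationary spectrum, the law of $(\lambda_1,s_1,s_2)$ is thus
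\begin{equation}
\label{eq:origin}
\rho\,dx\,\nu(ds,dt)\qquad\text{restricted to }0\le x<s.
\end{equation}

\subsection{Joint distribution $P(x,y)$ of consecutive spacings}
\label{sec:joint}

Fix $0\le u\le\ell$ and $0\le z<1$. Give a level the weight $z$ if it lies in $[0,u]$, the weight $0$ if it lies in $(u,\ell]$, and the weight $1$ otherwise. Let $Z(z)$ be the average of the product of the weights of all levels of the compound spectrum, and $Z_i(z)$ the same average for block $i$. Since the blocks are independent,
\begin{equation}
\label{eq:product}
Z(z)=Z_1(z)\,Z_2(z)\cdots Z_m(z).
\end{equation}

In each of these power series, the coefficient of $z^n$ is the probability that $[0,\ell]$ contains exactly $n$ levels, all of them in $[0,u]$. By Eq.~\eqref{eq:origin}, the coefficients of $z^0$ and $z^1$ for any stationary spectrum are
\begin{align}
\Pr(\lambda_1>\ell)&=\rho\int_\ell^\infty\! dx\,\nu(s>x),\label{eq:c0}\\
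\Pr(\lambda_1\le u,\,\lambda_2>\ell)&=\rho\int_0^u\! dx\,\nu(s>x,\,t>\ell-x).\label{eq:c1}
\end{align}
For block $i$, Eqs.~\eqref{eq:h} and \eqref{eq:g} turn these into
\begin{multline}
\label{eq:Zi}
Z_i(z)=g_i(\mu_i\ell)\\
+z\int_0^u dx\;\mu_i\,h_i\big(\mu_ix,\mu_i(\ell-x)\big)+O(z^2).
\end{multline}
From now on $\nu$ refers to the compound spectrum, for which $\rho=1$. Equating the coefficients of $z$ in Eq.~\eqref{eq:product} gives
\begin{equation}
\label{eq:order1}
\int_0^u\! dx\,\nu(s>x,\,t>\ell-x)=\int_0^u\! dx\,H(x,\ell-x),
\end{equation}
where $H$ is the function in Eq.~\eqref{eq:H}. Differentiating in $u$ and taking $u=x$, $\ell=x+y$, we obtain
\begin{equation}
\label{eq:tail}
\nu(s>x,\,t>y)=H(x,y).
\end{equation}
If one grants that $\nu$ has a density $P$, as is done in Ref.~\cite{GMVA}, the differentiation is legitimate and Eq.~\eqref{eq:tail} is exactly Eq.~\eqref{eq:P}.

The existence of the density also follows from Eq.~\eqref{eq:origin}. By that equation and independence, the $3m$ block levels $\lambda^{(i)}_0,\lambda^{(i)}_1,\lambda^{(i)}_2$ have a joint density. The compound levels $\lambda_0,\lambda_1,\lambda_2$ are always three of them, and there are finitely many choices. Hence $(s_1,s_2)$ has probability zero of lying in a given set $A$ of zero area. By Eq.~\eqref{eq:origin} this probability is $\int_As\,\nu(ds,dt)$, so $\nu$ has a density on $\{s>0\}$. The left side of Eq.~\eqref{eq:tail} is therefore continuous on $x,y\ge0$, as is $H$. This justifies the differentiation for $\ell>0$, and Eq.~\eqref{eq:tail} extends to $x=y=0$. Finally $g_j(0)=1$, because it is the total mass of the law~\eqref{eq:origin} for block $j$. Thus $\nu(s>0,\,t>0)=H(0,0)=\sum_i\mu_i=1$, and no mass is left on $\{s=0\}$.

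\subsection{Gap ratio distribution $P(r)$}

Substitute $y=rx$ in the region $y<x$, and $x=ry$ in the region $x<y$. The density of $r$ is then seen to be
\begin{equation}
P(r)=\int_0^\infty dx\;x\,\big[P(x,rx)+P(rx,x)\big].
\end{equation}
If the $p_i$ are symmetric then so are $H$ and $P(x,y)$, and Eq.~\eqref{eq:Pr} follows. This completes the proof of the theorem.\qed

\section{Illustrations}
\label{sec:illustrations}

We keep the assumptions of the theorem throughout this section.

\subsection{The Rosenzweig-Porter formula}

Only the linear term of Eq.~\eqref{eq:product} has been used so far. By Eqs.~\eqref{eq:c0} and \eqref{eq:Zi}, the constant term reads
\begin{equation}
\int_\ell^\infty dx\;\nu(s>x)=\prod_{i=1}^mg_i(\mu_i\ell).
\end{equation}
Differentiating twice shows that a single spacing of the compound spectrum has the density $\partial_x^2\prod_ig_i(\mu_ix)$, which is the result of Ref.~\cite{RosenzweigPorter}. The formulae for one and for two spacings are thus successive coefficients of the same identity.

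\subsection{A model with three levels per block}

The proof involves only three levels of each block, and so provides a finite model for $P(x,y)$. Independently for each $i$, draw three numbers $a<0\le b<c$ with the density
\begin{equation}
\label{eq:triple}
\mu_i^3\,p_i\big(\mu_i(b-a),\,\mu_i(c-b)\big).
\end{equation}
By Eq.~\eqref{eq:origin}, this is the law of $(\lambda^{(i)}_0,\lambda^{(i)}_1,\lambda^{(i)}_2)$. Sort the $3m$ numbers, let $s_1$ be the gap that contains the origin, and let $s_2$ be the next gap to its right. Integrating Eq.~\eqref{eq:origin} for the compound spectrum over the position of $\lambda_1$, we find that $(s_1,s_2)$ has the density $x\,P(x,y)$. Every average over $P$ is therefore an average over this model with the weight $1/s_1$. For instance,
\begin{equation}
\langle r\rangle=\left\langle\frac{1}{s_1}\,\frac{\min(s_1,s_2)}{\max(s_1,s_2)}\right\rangle_{3m\ \mathrm{levels}}.
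\end{equation}

\section{Summary, relation to earlier work and perspectives}
\label{sec:discussion}

For finitely many independent stationary spectra with joint spacing densities, the formula of Ref.~\cite{GMVA} follows from two facts. Exactly one gap contains the origin, which gives Eq.~\eqref{eq:origin}. The average of a product of independent factors is the product of their averages, which gives Eq.~\eqref{eq:product}.

\subsection{Relation to earlier derivations}

The enumerative derivation of Ref.~\cite{GMVA}, taken up in Ref.~\cite{Yan}, treats $m=3$. It computes a density for each pattern of three levels, using six primitives and marginals of $p$, and recognizes the sum as a mixed derivative. Section~\ref{sec:proof} has no cases, treats every $m$ at once, and uses only the functions $g$ and $h$ that appear in the answer.

The closest earlier argument is the probabilistic one of Ref.~\cite{GMVA}, which is also the route followed in Ref.~\cite{Zhou}. It conditions on the block of the middle level, and relies on two statements.
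\begin{itemize}
\item[1.] A typical level belongs to block $i$ with probability $\mu_i$. Seen from that level, block $i$ looks as it does from one of its own typical levels, while the other blocks remain independent and keep their unconditioned laws.
\item[2.] Block $j$ leaves a fixed interval of length $\ell$ empty with probability $g_j(\mu_j\ell)$.
\end{itemize}
The first is the formula for the Palm distribution of a superposition, and the second is a Palm-Khinchin relation~\cite{BaccelliBremaud,DVJ}. Once both are granted, Eq.~\eqref{eq:H} is immediate, so they carry the content of the theorem. A complete proof along that route has to establish both, and then the existence of $P$.

The present proof does without the first statement. No level of the compound spectrum is conditioned on, and the sum over $i$ in Eq.~\eqref{eq:H} comes from expanding a product. The second statement is no longer a separate input: $g$ and $h$ are two integrals of the same law~\eqref{eq:origin}, and that law also yields the existence of $P$. The gain over the informal paragraph of Ref.~\cite{GMVA} is thus in what must be known or proved, rather than in the number of printed lines.

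The ingredients themselves are old. Equation~\eqref{eq:origin} is the three-level case of the inversion formula of Ryll-Nardzewski and Slivnyak~\cite{BaccelliBremaud}, familiar as the inspection paradox. The function $Z$ is a probability generating functional, whose factorization under independent superposition is standard, and whose coefficients are integrals of Janossy densities~\cite{DVJ}. Tracy and Widom~\cite{TracyWidom} extracted spacing probabilities of random matrices from such averages, and He {\it et al.}~\cite{He} used generating functions for higher-order spacings of superposed Gaussian spectra. For a single GUE spectrum, Nishigaki~\cite{Nishigaki} computed the two-spacing distribution as the mixed derivative of a Janossy density. Finally, the dependence between intervals of a superposition was studied in the statistics literature by Lawrance~\cite{Lawrance}, so forms of Eq.~\eqref{eq:H} may well predate Ref.~\cite{GMVA}. We have not been able to consult that article, and the comparison above does not cover it.

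\subsection{Perspectives}

The theorem is exact for the densities $p_i$ that are put into it. With the surmise~\eqref{eq:surmise} it remains an approximation for large random matrices, and the explicit integrals and numerical tests of Ref.~\cite{GMVA} are unaffected by our proof.

Equation~\eqref{eq:product} contains more than we have used. Its higher coefficients, with a position-dependent weight, concern longer strings of consecutive levels, and are a natural starting point for higher-order gap ratios. It also holds for independent blocks of finite size, since it does not require stationarity, and may help in estimating finite-size corrections. We have not pursued either direction here.

\end{document}
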